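# Weak Aggregation: Proof Length and Circuit Succinctness in Post's Lattice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An *aggregation principle* is a formula $\Box p_1\land\dots\land\Box p_m\to\Box\varphi$ with $\varphi$ Boolean. We ask how often a derivation of such a principle in the weakly aggregative modal logic $\mathbb K_n$ must use the aggregation axiom, in the Hilbert calculus with axiom schemes and no substitution rule. For valid principles with $\varphi$ positive of length $L$, at most $L^2$ uses are needed when $n\le 2$. For each $n\ge3$ we give explicit positive formulas that need $2^{\Omega(L^{1/24})}$ uses, although one use suffices in $\mathbb K_{n-1}$. The proof exponentially separates monotone formulas from circuits of "at least 2 out of $n+1$" gates. Together with a theorem of Tardos, this determines, for every pair of Boolean clones $C\subseteq D$, whether circuits over $D$ can be superpolynomially smaller than circuits over $C$.

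## 1 Introduction

A mountain rescue service works in teams of two. Its roster guarantees that on every team:

- someone can give first aid,
- someone can navigate,
- someone can operate the radio.

It follows that every team has a member with two of these skills. If the roster guarantees five skills, every team has a member with three of them. The second conclusion needs no new idea, since it follows by applying the first argument four times to suitable compound skills. Can every conclusion of this kind be reached in few steps? We will see that the answer changes when the teams grow from two members to three.

Read $\Box p$ as "every team has a member with skill $p$". For teams of $n$, the basic argument is the axiom
$$\mathtt K_n:\quad \Box p_0\land\dots\land\Box p_n\to\Box\, T_n(p_0,\dots,p_n),\qquad T_n=\bigvee_{0\le i<j\le n}(p_i\land p_j),$$
of the weakly aggregative modal logic $\mathbb K_n$ of Schotch and Jennings [15]. The conclusions we want to reach are *aggregation principles*
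$$\mathrm{Agg}(\varphi):\quad \Box p_1\land\dots\land\Box p_m\to\Box\varphi(p_1,\dots,p_m).$$
That $\mathtt K_n$ yields all the valid ones is the combinatorial core of the completeness theorem for $\mathbb K_n$. This theorem was open for fifteen years before Apostoli and Brown proved it [1], and a more direct proof followed in [12]. Liu, Wang and Ding [11], who study the expressive power of these logics and their lack of interpolation, single out this combinatorial core as a direction for further work.

The same problem has a history outside modal logic. The functions $\varphi$ with a valid aggregation principle form a clone $Q_n$, and $Q_2\supset Q_3\supset\cdots$ is one of the infinite chains in Post's lattice [13]. Circuits of $T_n$-gates also underlie the construction of secure multiparty protocols from protocols for three or four players [6, 5]. Kozachinskiy and Podolskii [10] characterized these circuits by $n$-party communication games and found small ones for threshold functions. For arbitrary functions in $Q_n$, the known construction has exponential size.

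Exponential lower bounds for modal calculi were first proved by Hrubeš [7] and extended by Jeřábek [8]. Their method turns a short proof into a small monotone circuit and then applies a monotone circuit lower bound. It gives nothing for $\mathrm{Agg}(\varphi)$ when $\varphi$ is a short positive formula, since $\varphi$ is itself a small monotone circuit. To our knowledge, no superpolynomial lower bound on $T_n$-circuits was known for a function with small monotone circuits.

We address two questions:

- How many instances of $\mathtt K_n$ does it take to derive a valid $\mathrm{Agg}(\varphi)$ with $\varphi$ positive?
- For which Boolean clones $C\subseteq D$ do gates from $D$ help substantially in computing functions from $C$?

For the first question we use the Hilbert calculus with axiom schemes and no substitution rule. Quadratically many instances suffice for $n\le2$, and exponentially many can be necessary for every $n\ge 3$. Throughout, "exponential" means $2^{L^\varepsilon}$ for some $\varepsilon>0$. The lower bound allows arbitrary propositional reasoning and reuse of lines, and it persists in full polyadic modal logic.

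For the second question, the classical result is Tardos's exponential gap between monotone and general circuits [17]. Our lower bound supplies a different kind of gap, at every step of the chain $Q_2\supset Q_3\supset\cdots$. We then classify all pairs of clones. Every gap comes from one of these two results, and all other pairs admit a polynomial simulation.

Section 2 fixes the definitions. Section 3 answers the first question, Section 4 answers the second, and Section 5 lists what remains open.

## 2 Preliminaries

### 2.1 Weakly aggregative modal logic

Formulas are built from propositional letters with the Boolean connectives and $\Box$.

**Definition 1 ($n$-semantics).** An $n$-model consists of a nonempty set $W$, a relation $R\subseteq W^{n+1}$ and a valuation. The formula $\Box\psi$ holds at $w$ iff, whenever $Rwv_1\dots v_n$, some $v_i$ satisfies $\psi$.

**Definition 2 (Derivations).** A *derivation in $\mathbb K_n$* is a finite sequence of formulas. Each is a substitution instance of a tautology, or a substitution instance of $\mathtt K_n$, or follows from earlier lines by modus ponens or one of the rules
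$$\mathtt N:\ \psi\,/\,\Box\psi,\qquad\qquad \mathtt{RM}:\ \psi\to\chi\,/\,\Box\psi\to\Box\chi .$$
Its *cost* is the number of instances of $\mathtt K_n$ that it uses.

Lines may have any size and modal depth. A lower bound on cost is in particular a lower bound on the number of lines.

A formula is *positive* if it is built from letters with $\land$ and $\lor$ only. Its *length* is the number of occurrences of letters. For a set $B$ of positive formulas, let $\mathbb K(B)$ be the calculus with the axioms $\mathrm{Agg}(h)$, $h\in B$, in place of $\mathtt K_n$. Its cost counts the instances of these axioms. Thus $\mathbb K_n=\mathbb K(\{T_n\})$.

### 2.2 Circuits

We identify a Boolean formula in $p_1,\dots,p_m$, $m\ge 1$, with its truth function. A *zero* of $f$ is an input on which $f$ is $0$. We say that $g$ is *below* $f$, written $g\le f$, if $g$ vanishes on every zero of $f$. The *dual* of $f$ is $f^d(\vec p)=\neg f(\neg\vec p)$.

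A *$B$-circuit* has the letters as inputs and gates from $B$, with unrestricted fan-out. Constants and negated inputs are not supplied. Its *size* is its number of gates. Let $\tau_n(f)$ be the least size of a $T_n$-circuit below $f$.

**Definition 3.** $Q_n$ is the set of Boolean functions $f$ such that any $n$ zeros of $f$, repetitions allowed, have a coordinate in which they are all $0$.

The set $Q_n$ contains the projections, is closed under composition, and is closed upwards under $\le$. By the pigeonhole principle, $T_j\in Q_n$ iff $n\le j$. The following is known; see [1] and [10, Proposition 4].

**Proposition 1.** *For Boolean $\varphi$, the following are equivalent:*

1. *$\mathrm{Agg}(\varphi)$ is valid on $n$-models;*
2. *$\varphi\in Q_n$;*
3. *some $T_n$-circuit is below $\varphi$.*

*Proof.* If $\mathrm{Agg}(\varphi)$ fails at a world, some successor tuple carries $n$ zeros of $\varphi$ with no common zero coordinate. Conversely, such zeros give a countermodel with a single tuple. So 1 and 2 are equivalent. The closure properties of $Q_n$ show that 3 implies 2.

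Now let $\varphi\in Q_n$. For every set $Z$ of zeros of $\varphi$ we find a circuit vanishing on $Z$, by induction on $|Z|$. If $|Z|\le n$, a letter will do. Otherwise choose distinct $z_0,\dots,z_n\in Z$ and circuits $g_j$ vanishing on $Z\setminus\{z_j\}$. Then $T_n(g_0,\dots,g_n)$ vanishes on $Z$. ∎

## 3 Proof length

### 3.1 Derivations as circuits

We first show that cost is exactly a circuit size. The truth assignment in the proof follows Hrubeš's argument for $\mathbb K$ [7].

**Lemma 1.** *Let $B$ be a set of positive formulas and let $\varphi$ be Boolean. Then $\mathrm{Agg}(\varphi)$ has a derivation of cost at most $s$ in $\mathbb K(B)$ iff some $B$-circuit of size at most $s$ is below $\varphi$.*

*Proof.* Write $P$ for $\Box p_1\land\dots\land\Box p_m$. Given a circuit, unfold each node into a formula $\gamma$ and derive $P\to\Box\gamma$, node by node. For an input this is a tautology, and for a gate it takes one axiom instance. For the output node, $\gamma\to\varphi$ is a tautology, so $\mathtt{RM}$ finishes the derivation.

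Conversely, take a derivation of cost at most $s$. Let $\psi^\circ$ be $\psi$ with all boxes erased. A positive formula is true when all its letters are, so by induction every line erases to a tautology.

We build a circuit, starting from the inputs $p_1,\dots,p_m$. Call $\psi$ *supported* if $g\le\psi^\circ$ for some node $g$ built so far. Suppose that the derivation has an axiom instance
$$\Box\psi_1\land\dots\land\Box\psi_k\to\Box h(\psi_1,\dots,\psi_k)$$
which has not been processed, and that each $\psi_i$ is supported by a node $g_i$. We process it by adding the gate $h(g_1,\dots,g_k)$. Since $h$ is monotone, this gate supports $h(\psi_1,\dots,\psi_k)$. The procedure stops after adding at most $s$ gates.

Now regard all formulas $\Box\psi$ as propositional atoms. Make $\Box\psi$ true iff $\psi$ is supported, and give the letters arbitrary values. Every line of the derivation is then true:

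- Instances of tautologies are true, and modus ponens preserves truth.
- The axiom instances are true because the procedure has stopped.
- If $\Box\psi$ comes from $\mathtt N$, then $\psi^\circ$ is a tautology, so $p_1$ supports $\psi$.
- If $\Box\psi\to\Box\chi$ comes from $\mathtt{RM}$, then $\psi^\circ\le\chi^\circ$, so a node supporting $\psi$ supports $\chi$.

Since $P$ is true, so is $\Box\varphi$. Hence some node is below $\varphi$. ∎

**Example 1.** The majority of five skills is $T_2\big(v,\,T_2(x,y,z),\,T_2(w,x,T_2(w,y,z))\big)$. This is the four-step argument of the introduction.

For $n=2$, every positive formula can be handled efficiently. We evaluate the formula and its dual with the same gates, an idea used for the majority function in [10].

**Proposition 2.** *If $f\in Q_2$ has $m$ variables and an $\{\land,\lor\}$-circuit of size $s$, then $\tau_2(f)\le(m-1)(s+1)$.*

*Proof.* Replace every gate $u\land v$ by $T_2(u,v,y)$ and every gate $u\lor v$ by $T_2(u,v,z)$. The resulting circuit $\Phi(\vec p,y,z)$ computes $f$ when $(y,z)=(0,1)$ and $f^d$ when $(y,z)=(1,0)$.

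Let $\vec p$ be a zero of $f$. As $\vec p$ and $\neg\vec p$ have no common zero coordinate, $f(\neg\vec p)=1$, that is, $f^d(\vec p)=0$. So $\Phi(\vec p,y,z)=0$ whenever $y\ne z$, and therefore
$$T_2(y,z,\Phi(\vec p,y,z))=y\land z .$$
With $m-1$ copies of this circuit we can compute $p_1\land\dots\land p_m$ on all zeros of $f$. This conjunction vanishes there, because $(1,\dots,1)$ is not a zero of $f$. ∎

### 3.2 Covering triples of transversals

The lower bound rests on a lemma about hypergraphs in which two vertices of an edge determine the third.

**Definition 4.** Let $q\ge2$. A *$q$-system* consists of disjoint nonempty finite sets $V_1,V_2,V_3$, each partitioned into *blocks* of size $q$, and a set $E$ of *edges*, such that:

- each edge consists of one vertex from each $V_r$;
- each vertex lies in some edge;
- two distinct vertices lie together in at most one edge.

A *transversal* of $V_r$ is a subset with exactly one vertex from each block. Let $X_r$ be the set of these transversals. The system is *unavoidable* if $x_1\cup x_2\cup x_3$ contains an edge for all $x_1\in X_1$, $x_2\in X_2$, $x_3\in X_3$.

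**Definition 5.** A *cuboid* is a product $U_1\times U_2\times U_3$ with specified *sides* $U_r\subseteq X_r$. The *edge cuboid* of $e\in E$ has the sides $\{x\in X_r: x\cap e\neq\emptyset\}$.

A *$k$-cover sequence* is a sequence of cuboids ending in $X_1\times X_2\times X_3$, in which each member is contained in the union of at most $k$ cuboids, each an edge cuboid or an earlier member.

A cover sequence is a stepwise proof of unavoidability. It is a three-party form of the dag-like protocols of [16, 10].

**Lemma 2 (Covering).** *Let $k\geq 1$ and $d=\lfloor\sqrt{q/2}\,/k\rfloor\ge1$. Every $k$-cover sequence of a $q$-system has length at least $2^{d-1}$.*

We use Razborov's method of approximations [14], with a branching count of the kind found in [3, 9]. The feature special to three classes is that the branching is bounded by the size of the approximating sets alone, however large $q$ is.

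**Definition 6.** A *sketch of width $w$* is a triple $(\mathcal A_1,\mathcal A_2,\mathcal A_3)$, where $\mathcal A_r$ is a family of subsets of $V_r$ of size at most $w$, such that $\alpha_1\cup\alpha_2\cup\alpha_3$ contains an edge for all choices of $\alpha_r\in\mathcal A_r$. The sketch *catches* $x\in X_r$ if $x$ includes a member of $\mathcal A_r$.

For $\beta\subseteq V_2$ and $\gamma\subseteq V_3$, let $N(\beta,\gamma)$ be the set of $v\in V_1$ such that $\{v\}\cup\beta\cup\gamma$ contains an edge. Since two vertices lie in at most one edge,
$$|N(\beta,\gamma)|\le|\beta|\,|\gamma|.\tag{1}$$

**Lemma 3 (Shrinking).** *Let $1\le d\le w$ and $w^2\le q/2$. For every sketch of width $w$ there is a sketch of width $d$ such that, for each $r$, at most a fraction $2^{-d}$ of $X_r$ is caught by the old sketch and not by the new one.*

*Proof.* We first replace $\mathcal A_1$. Call $\alpha\subseteq V_1$ *good* if it meets $N(\beta,\gamma)$ for all $\beta\in\mathcal A_2$ and $\gamma\in\mathcal A_3$. All members of $\mathcal A_1$ are good. Let $\mathcal A_1'$ consist of all good sets of size at most $d$. Then $(\mathcal A_1',\mathcal A_2,\mathcal A_3)$ is a sketch of width $w$.

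For each $\alpha$ that is not good, fix one of the sets $N(\beta,\gamma)$ that it misses, and call it $N_\alpha$. Suppose that $x\in X_1$ includes a member of $\mathcal A_1$ but no member of $\mathcal A_1'$. Then $x$ is good, while no subset of $x$ of size at most $d$ is good. So, starting from $\alpha_0=\emptyset$, we can choose
$$v_{j+1}\in x\cap N_{\alpha_j},\qquad \alpha_{j+1}=\alpha_j\cup\{v_{j+1}\}\qquad(0\le j<d).$$
Each $v_{j+1}$ is new, so $\alpha_d$ is a subset of $x$ of size $d$.

The sets $N_\alpha$ were fixed independently of $x$. Hence, by (1), at most $w^{2d}$ sets can arise as $\alpha_d$. A given set of size $d$ is included in at most a fraction $q^{-d}$ of the transversals. The fraction of such $x$ is therefore at most $(w^2/q)^d\le2^{-d}$.

Now apply the same step to the second family of the resulting sketch, and then to the third. Each step changes only one family. ∎

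*Proof of Lemma 2.* Let $B_1,\dots,B_s$ be a $k$-cover sequence. We construct sets $\emptyset=Z_r^0\subseteq Z_r^1\subseteq\dots\subseteq Z_r^s\subseteq X_r$ and, for each $B_j$, a sketch of width $d$, such that:

- $|Z_r^j|\le j\,2^{-d}\,|X_r|$;
- the sketch of $B_j$ catches every element of the $r$-th side of $B_j$ outside $Z_r^j$.

To the edge cuboid of $\{v_1,v_2,v_3\}$ we assign the sketch with $\mathcal A_r=\{\{v_r\}\}$, which catches its three sides entirely.

Suppose that $B_j=U_1\times U_2\times U_3$ is covered by $C^1,\dots,C^h$, where $h\le k$ and each $C^i$ already has a sketch $(\mathcal A_1^i,\mathcal A_2^i,\mathcal A_3^i)$. For $x\in U_r\setminus Z_r^{j-1}$, let $J(x)$ be the set of $i$ such that $x$ lies in the $r$-th side of $C^i$. For each $i\in J(x)$ choose $\alpha^i(x)\in\mathcal A_r^i$ with $\alpha^i(x)\subseteq x$. Put
$$\alpha(x)=\bigcup_{i\in J(x)}\alpha^i(x),\qquad \mathcal A_r=\{\alpha(x):x\in U_r\setminus Z_r^{j-1}\}.$$

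This is a sketch of width $kd$. Indeed, let $x_r\in U_r\setminus Z_r^{j-1}$ for $r=1,2,3$. The triple $(x_1,x_2,x_3)$ lies in some $C^i$. This $i$ belongs to all three sets $J(x_r)$, and $\alpha^i(x_1)\cup\alpha^i(x_2)\cup\alpha^i(x_3)$ contains an edge.

The sketch catches all of $U_r\setminus Z_r^{j-1}$. Since $(kd)^2\le q/2$, Lemma 3 shrinks it to width $d$. We obtain $Z_r^j$ by adding to $Z_r^{j-1}$ the transversals lost in this step. This completes the construction.

Assume now that $s<2^{d-1}$. Then the sketch of $B_s$ catches more than half of each $X_r$. In particular its second and third families have members $\beta$ and $\gamma$. Every caught $x\in X_1$ meets $N(\beta,\gamma)$. But by (1), the fraction of transversals meeting this set is at most $d^2/q\le1/2$, a contradiction. ∎

### 3.3 The hard principles

We need unavoidable systems with few edges. The estimate in the next example is the Cauchy–Schwarz argument of Babai, Nisan and Szegedy [2].

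**Example 2.** Let $q=2^\ell$ and $G=(\mathbb Z/2)^\ell$. Let $F$ be the field with $4q^4$ elements, let $A\subseteq F$ have $2q^2$ elements, and let $\pi:F\to G$ be additive and surjective. Take disjoint copies
$$V_1=(F\times F)\times G,\qquad V_2=(A\times F)\times G,\qquad V_3=(A\times F)\times G,$$
where a block is obtained by fixing the first component. The edges are the triples
$$((b,c),u_1),\quad((a,c),u_2),\quad((a,b),u_3)\qquad\text{with } u_1+u_2+u_3=\pi(abc).$$
Two vertices of an edge determine $a,b,c$ and hence the third vertex. So this is a $q$-system, with $|A|\,|F|^2q^2=32q^{12}$ edges.

To see that it is unavoidable, regard transversals $x_1,x_2,x_3$ as functions into $G$. For uniformly random $a\in A$ and $b,c\in F$, the probability that $x_1(b,c)+x_2(a,c)+x_3(a,b)=\pi(abc)$ is $q^{-1}\sum_\chi S_\chi$. Here $\chi$ ranges over the characters of $G$, and
$$S_\chi=\mathbb E_{a,b,c}\,f_1(b,c)\,f_2(a,c)\,f_3(a,b)\,\eta(abc),\qquad f_r=\chi\circ x_r,\quad\eta=\chi\circ\pi .$$
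All factors are $\pm1$, and the trivial character contributes $1$. For any other $\chi$, Cauchy–Schwarz gives
$$S_\chi^2\le\mathbb E_{a,a'}\,\mathbb E_{b,c}\,\big[f_2(a,c)f_2(a',c)\big]\,\big[f_3(a,b)f_3(a',b)\big]\,\eta((a+a')bc).$$
If $a\ne a'$, the matrix $(\eta((a+a')bc))_{b,c}$ has orthogonal rows, since $\eta$ is a nontrivial character of $F$. Its operator norm is $|F|^{1/2}$, so the inner average is at most $|F|^{-1/2}$. Hence $S_\chi^2\le|A|^{-1}+|F|^{-1/2}=q^{-2}$. It follows that $\sum_\chi S_\chi\ge1-(q-1)/q>0$, so $x_1\cup x_2\cup x_3$ contains an edge.

**Definition 7.** Fix $n\ge3$ and the system of Example 2. Take letters $p_e$ for $e\in E$, and $t_1,\dots,t_n$. Put
$$\theta_r=\bigvee_{K\text{ a block of }V_r}\ \bigwedge_{v\in K}\ \bigvee_{e\ni v}p_e\quad(r\le3),\qquad\qquad\theta_r=\bigvee_{e\in E}p_e\quad(4\le r\le n),$$
$$\varphi_{n,q}=\bigwedge_{r=1}^n\Big(\theta_r\lor\bigvee_{j\ne r}t_j\Big).$$

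This is a positive formula of length $n(32q^{12}+n-1)$. With unbounded fan-in it has depth four.

**Lemma 4.** *$\varphi_{n,q}\in Q_n$, and $T_{n-1}(t_1,\dots,t_n)\le\varphi_{n,q}$.*

*Proof.* If two of the $t_j$ are true, then every conjunct is true. This gives the second claim.

For the first, take $n$ zeros and assign to each the index of a conjunct that it falsifies. If some index $j$ is not assigned, then $t_j$ is $0$ in all of them. Otherwise each index is assigned exactly once. For $r\le3$, the zero with index $r$ falsifies $\theta_r$, so there is $x_r\in X_r$ such that this zero has $p_e=0$ for every $e$ meeting $x_r$. The remaining zeros have $p_e=0$ for all $e$. An edge $e\subseteq x_1\cup x_2\cup x_3$ now gives a common zero coordinate. ∎

**Theorem 1.** *Let $n\ge3$, $k\geq 1$ and $d=\lfloor\sqrt{q/2}\,/k\rfloor\ge1$. Every circuit below $\varphi_{n,q}$ whose gates belong to $Q_n$ and have fan-in at most $k$ has size at least $2^{d-1}$. The gates need not be monotone.*

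*Proof.* For $r\le3$ and $x\in X_r$, define an input $z_r(x)$ by
$$t_j=1\iff j=r,\qquad\qquad p_e=0\iff e\cap x\ne\emptyset .$$
For $4\le r\le n$, let $z_r$ be the input in which only $t_r$ is $1$. All these inputs are zeros of $\varphi_{n,q}$.

For a node $g$, let $B(g)$ be the set of triples $(x_1,x_2,x_3)$ such that $g$ vanishes on each of the $n$ inputs
$$z_1(x_1),\ z_2(x_2),\ z_3(x_3),\ z_4,\ \dots,\ z_n.\tag{2}$$
This is a cuboid, possibly empty. The cuboid $B(t_j)$ is empty, and $B(p_e)$ is the edge cuboid of $e$.

Let $g=h(g_1,\dots,g_j)$ be a gate. If $g$ vanishes on the inputs (2), then the values of $(g_1,\dots,g_j)$ on these inputs are $n$ zeros of $h$. Since $h\in Q_n$, some $g_i$ vanishes on all of (2). Hence $B(g)\subseteq B(g_1)\cup\dots\cup B(g_j)$.

The output has the cuboid $X_1\times X_2\times X_3$, so it is a gate and not an input. The cuboids of the gates up to the output, in order of evaluation, form a $k$-cover sequence. Lemma 2 applies. ∎

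We can now answer the first question.

**Theorem 2.** *For derivations as in Definition 2:*

1. *If $n\le2$, $\varphi$ is positive of length $L$, and $\mathrm{Agg}(\varphi)$ is valid on $n$-models, then $\mathrm{Agg}(\varphi)$ has a derivation in $\mathbb K_n$ of cost at most $L^2$.*
2. *Fix $n\ge3$, and let $L$ be the length of $\varphi_{n,q}$. Then $\mathrm{Agg}(\varphi_{n,q})$ is derivable in $\mathbb K_n$, and every such derivation has cost $2^{\Omega(L^{1/24})}$. In $\mathbb K_{n-1}$ it has a derivation of cost $1$.*

*Proof.* By Lemma 1, the least cost of $\mathrm{Agg}(\varphi)$ in $\mathbb K_n$ is $\tau_n(\varphi)$. For $n=1$, the conjunction of all letters is a $T_1$-circuit below $\varphi$. For $n=2$, apply Propositions 1 and 2 with $m\le L$ and $s=L-1$. Part 2 follows from Lemma 4, Proposition 1, and Theorem 1 with $k=n+1$, since $\sqrt q=\Theta(L^{1/24})$. ∎

**Remark 1.** Stronger axioms of moderate size do not remove the lower bound. Suppose that we adopt *all* valid principles $\mathrm{Agg}(h)$ with $h$ positive in at most $q^{1/4}$ letters. By Lemma 1 and Theorem 1, the cost is still $2^{\Omega(q^{1/4})}$.

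**Remark 2.** The proofs work for any unavoidable $q$-system, and a random one gives a better exponent. Let $M=\lceil3q\ln q\rceil$, let each $V_r$ be a copy of $\mathbb Z_M\times\mathbb Z_q$, and choose $f:\mathbb Z_M^2\to\mathbb Z_q$ at random. Take as edges the triples $(i,u_1),(j,u_2),(i+j,u_3)$ with $u_1+u_2+u_3=f(i,j)$. The system fails to be unavoidable with probability at most $q^{3M}(1-1/q)^{M^2}<1$. It has $M^2q^2$ edges, which gives the non-explicit bound $2^{L^{1/8-o(1)}}$.

The operator $\Box\psi$ is the diagonal $\nabla(\psi,\dots,\psi)$ of an $n$-ary modality, where $\nabla(\psi_1,\dots,\psi_n)$ says that every successor tuple has some $v_i$ satisfying $\psi_i$. One might hope for shorter derivations in this richer language. Present the minimal normal polyadic logic by tautologies, modus ponens and, in each argument place, the rules $\mathtt N$ and $\mathtt{RM}$ and the axiom scheme
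$$\nabla(\dots,\psi,\dots)\land\nabla(\dots,\chi,\dots)\to\nabla(\dots,\psi\land\chi,\dots).\tag{3}$$

**Proposition 3.** *For $n\ge 3$, every derivation of $\mathrm{Agg}(\varphi_{n,q})$ in this calculus uses $2^{\Omega(\sqrt q)}$ instances of (3).*

*Proof.* Let $\psi^\circ$ now be the result of replacing every $\nabla$ by a disjunction. Every line becomes a tautology. Extend the inputs (2) by $0$ to all other letters. Assign to $\nabla(\psi_1,\dots,\psi_n)$ the cuboid of those triples for which each $\psi_r^\circ$ is false on the $r$-th input in (2).

We build a list of cuboids. Call a $\nabla$-formula *supported* if its cuboid is contained in an edge cuboid or in a listed cuboid. As long as some instance of (3) in the derivation has supported premises and an unsupported conclusion, append the cuboid of its conclusion. This cuboid is the union of the cuboids of the two premises. Each instance contributes at most once.

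Make a $\nabla$-formula true iff it is supported at the end. The instances of (3) in the derivation are true. A conclusion of $\mathtt N$ has an empty cuboid. In a conclusion of $\mathtt{RM}$, the cuboid of the consequent is contained in that of the antecedent. So every line is true.

The formulas $\Box p_e$ and $\Box t_j$ are supported, and hence so is $\Box\varphi_{n,q}$. Its cuboid is $X_1\times X_2\times X_3$, which must therefore be on the list. An initial segment of the list is a 2-cover sequence, and Lemma 2 applies. ∎

## 4 Succinctness in Post's lattice

Theorem 1 says that some functions in $Q_n$ are easy to compute only with gates from outside $Q_n$. We now find all the places where this happens.

A *clone* is a set of Boolean functions that contains the projections and is closed under composition. Constants count as unary functions. Every clone $C$ has a finite basis [13]. For $f\in C$, let $s_C(f)$ be the least size of a circuit over a fixed finite basis of $C$ that computes $f$. Changing the basis changes this by at most a constant factor.

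**Definition 8.** Let $C\subseteq D$ be clones.

- $C$ *simulates* $D$ if $s_C(f)$ is bounded by a fixed polynomial in $m+s_D(f)$, for all $m$ and all $m$-ary $f\in C$.
- The pair has an *exponential gap* if there are $\varepsilon>0$ and functions $f\in C$ of unbounded arity $m$ with $s_D(f)\le m^{O(1)}$ and $s_C(f)\ge2^{m^\varepsilon}$.

Both notions are invariant under dualizing the two clones. Write $\mathsf M$ for the monotone functions, $\mathsf S$ for the self-dual functions, and $\mathsf R$ for those with $f(0,\dots,0)=0$ and $f(1,\dots,1)=1$. Let $Q_\infty=\bigcap_nQ_n$. It consists of the functions with a variable below them, and we put $\tau_\infty=0$. Let $\mathrm{cc}(f)$ be circuit size over $\{\land,\lor,\neg\}$, and let $\mathrm{mon}(f)$ be circuit size over $\{\land,\lor,0,1\}$.

We use two published results.

**Fact 1 (Post [13]; see also [4]).** *Every clone, or its dual, has one of the types in the following table, where $2\le n\le\infty$. The clone $\mathsf S\cap\mathsf M$ is generated by $T_2$.*

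| Type | Clones $C$ | Measure (Lemma 5) |
|---|---|---|
| $0$ | only disjunctions of variables and constants, or only affine functions | $m$ |
| $1$ | $\mathsf R\subseteq C$ | $\mathrm{cc}$ |
| $2$ | $\mathsf M\cap\mathsf R\subseteq C\subseteq\mathsf M$ | $\mathrm{mon}$ |
| $3$ | $\mathsf S\cap\mathsf R$ and $\mathsf S$ | $\mathrm{cc}$ |
| $4$ | $\mathsf S\cap\mathsf M$ | $\tau_2$ |
| $5_n$ | $Q_n\cap\mathsf R$ and $Q_n$ | $\mathrm{cc}+\tau_n$ |
| $6_n$ | $Q_n\cap\mathsf M\cap\mathsf R$ and $Q_n\cap\mathsf M$ | $\mathrm{mon}+\tau_n$ |

**Fact 2 (Tardos [17]).** *There are $\varepsilon>0$ and monotone functions $H$ of unbounded arity $m$ with $\mathrm{cc}(H)\le m^{O(1)}$ and $\mathrm{mon}(H)\ge2^{m^\varepsilon}$.*

**Lemma 5.** *Let $C$ be a clone and let $f\in C$ be $m$-ary. With constants depending only on $C$:*

1. *$\mathrm{cc}(f)=O(s_C(f))$. If $C\subseteq\mathsf M$, then $\mathrm{mon}(f)=O(s_C(f))$. If $C\subseteq Q_n$, then $\tau_n(f)=O(s_C(f))$.*
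2. *If $C$ is in the table and $\mu$ is its measure, then $s_C(f)=O(m+\mu(f))$.*

*Proof.* In part 1, the first two claims follow by replacing gates. For the third, let $n$ be finite. Replace each basis gate $h$ by a fixed $T_n$-circuit $h'\le h$, given by Proposition 1. Each new node $g'$ is below the corresponding old node $g$, because by induction and the monotonicity of $h'$,
$$h'(g_1',\dots,g_j')\le h'(g_1,\dots,g_j)\le h(g_1,\dots,g_j).$$
For part 2 we go through the types.

*Type 0.* If $f$ depends on at most two variables, it has a circuit of bounded size. Otherwise, identifying two variables $x_i,x_j$ on which it depends gives $f'\in C$ depending on fewer variables, with $f=f'\lor x_j$ or $f=f'\oplus x_i\oplus x_j$. In the first case $\lor\in C$. In the second, identifying all other variables gives a function $g(x,y,w)=x\oplus y\oplus\delta(w)$ in $C$, so $x\oplus y\oplus z=g(g(x,y,x),z,x)$ is in $C$. Induction gives size $O(m)$.

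*Type 1.* Compute $a=\bigwedge_ix_i$ and $o=\bigvee_ix_i$. In a circuit for $f$, replace each $\neg u$ by $u\oplus a\oplus o$. The result $f'$ agrees with $f$ whenever $a\ne o$. When $a=o$, the value of $f$ is $f(x_1,\dots,x_1)$, which is a unary function in $C$. It remains to select between these two values according to whether $a=o$. This selection function is in $\mathsf R$, as are $\land$, $\lor$ and $x\oplus y\oplus z$.

*Type 2.* Constants can be eliminated from a monotone circuit for a nonconstant function.

*Type 3.* If $f\notin\mathsf R$, then $C=\mathsf S$ contains negation, and $\neg f\in\mathsf S\cap\mathsf R$. So assume $f\in\mathsf R$, and take the $\mathsf R$-circuit from Type 1. Replace each gate $h(\vec u)$ by the gate that returns $h(\vec u)$ if $x_1=0$ and $h^d(\vec u)$ if $x_1=1$. These gates are in $\mathsf S\cap\mathsf R$. The new circuit computes a self-dual function that agrees with $f$ when $x_1=0$, so it computes $f$.

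*Type 4.* A $T_2$-circuit below $f$ is self-dual, as is $f$. So it computes $f$.

*Types $5_n$ and $6_n$.* We may assume that $f$ is not constant. Let $g\le f$ be a smallest $T_n$-circuit, or a variable if $n=\infty$. Its gates are in $C$. Take a circuit for $f$ of size $O(m+\mathrm{mon}(f))$ over $\{\land,\lor\}$ in Type $6_n$. In Type $5_n$, take one of size $O(m+\mathrm{cc}(f))$, over $\mathsf R$ if $C=Q_n\cap\mathsf R$ and over $\{\land,\lor,\neg\}$ if $C=Q_n$.

Replace each gate $h(\vec u)$ by $g\lor h(\vec u)$, and take the disjunction of the output with $g$. In each case the function $y\lor h(\vec u)$ belongs to $C$. If $g=0$, the new circuit returns $f$. If $g=1$, it returns $1$, which is the value of $f$. ∎

**Theorem 3.** *Clones $C\subseteq D$ have an exponential gap if, possibly after dualizing both, one of the following holds:*

- *(a) $x\lor(y\land z)\in C\subseteq\mathsf M$ and $D\not\subseteq\mathsf M$;*
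- *(b) $T_2\in C\subseteq Q_2$ and $x\oplus y\oplus z\in D$;*
- *(c) $T_n\in C\subseteq Q_n$ and $D\not\subseteq Q_n$, for some finite $n\ge3$.*

*In all other cases, $C$ simulates $D$.*

*Proof.* The function $x\lor(y\land z)$ is not a disjunction or a conjunction of variables. It is not affine or self-dual, and its dual is not in $Q_2$. By Fact 1:

$(*)$ Every clone containing $x\lor(y\land z)$ has type $1$, $2$, $5_j$ or $6_j$.

*Case (a).* Let $f=y\lor H$, with $H$ from Fact 2. By $(*)$, $C$ includes $Q_\infty\cap\mathsf M\cap\mathsf R$ and so contains $f$. Also by $(*)$, $D$ includes $Q_\infty\cap\mathsf R$. Lemma 5 shows that $s_D(f)$ is polynomial, while $s_C(f)=\Omega(\mathrm{mon}(H))$.

*Case (b).* Let $f=(y\land z)\lor(y\land H)\lor(z\land H^d)$. This function is monotone and self-dual, so it is in $C$. A clone containing both $T_2$ and $x\oplus y\oplus z$ has type $1$ or $3$, so $s_D(f)$ is polynomial. Every $T_2$-circuit below $f$ computes $f$, and setting $y=1$, $z=0$ turns it into a monotone circuit for $H$. Hence $s_C(f)=\Omega(\tau_2(f))=\Omega(\mathrm{mon}(H))$.

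*Case (c).* Since $T_n(x,\dots,x,y,z)=x\lor(y\land z)$, we can apply $(*)$ to both clones. Recall that $T_j\in Q_i$ iff $i\le j$. It follows that $C$ has type $5_n$ or $6_n$, and so contains $\varphi_{n,q}$. It also follows that $D$ has type $1$, $2$, $5_j$ or $6_j$ with $j<n$, and so includes $Q_{n-1}\cap\mathsf M\cap\mathsf R$. By Lemmas 4 and 5, $s_D(\varphi_{n,q})$ is linear in the number of variables. By Theorem 1, $s_C(\varphi_{n,q})$ is exponential.

Now suppose that none of (a), (b), (c) holds, even after dualizing. We may assume that $C$ is in the table. By part 2 of Lemma 5, it suffices to bound its measure by a polynomial in $m+s_D(f)$. In each case we use part 1 of that lemma for $D$.

- *Types $0$, $1$, $3$, $5_\infty$.* The measure is $m$ or $\mathrm{cc}$, which is bounded for every $D$.
- *Types $2$, $6_2$, $6_\infty$.* Since (a) fails, $D\subseteq\mathsf M$, which bounds $\mathrm{mon}$. In type $6_2$, Proposition 2 then bounds $\tau_2$.
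- *Types $5_n$, $6_n$ with $3\le n<\infty$.* Since (c) fails, $D\subseteq Q_n$, which bounds $\tau_n$. In type $6_n$ we also have $D\subseteq\mathsf M$, since (a) fails.
- *Type $5_2$.* The clone $D$ contains $T_2$ and is not monotone, so by $(*)$ it has type $1$ or $5_2$. Since (b) fails, it has type $5_2$, which bounds $\tau_2$.
- *Type $4$.* The clone $D$ contains $T_2$ but not $x\oplus y\oplus z$. By Fact 1 it is included in $\mathsf M$, in $Q_2$, or in the dual of $Q_2$. In the first case Proposition 2 bounds $\tau_2$, and in the second Lemma 5 does. The third reduces to the second by dualizing, which leaves $C$ unchanged. ∎

**Remark 3.** In case (c), the clones may both be monotone, or both nonmonotone. For instance, the basis $\{\to,T_3\}$ generates $Q_3$ and needs exponentially many gates for $\varphi_{3,q}$. Adding the constant $0$ reduces the size to linear.

## 5 Conclusion

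We have shown two things. Without a substitution rule, $\mathbb K_n$ derives all its valid positive aggregation principles at polynomial cost exactly when $n\le2$. And for every pair of nested Boolean clones there is either a polynomial simulation or an exponential gap, with the three conditions of Theorem 3 deciding which. Two problems remain.

The first is the exponent. For fixed $n$, every function in $Q_n$ with $m$ variables has a $T_n$-circuit of size $2^{O(m)}$ below it [10]. Our lower bounds are $2^{\Omega(L^{1/24})}$ for explicit formulas and $2^{L^{1/8-o(1)}}$ for non-explicit ones. We do not know whether positive formulas of length $L$ can require cost $2^{\Omega(L)}$.

The second is the substitution rule. With it, one instance of $\mathtt K_n$ generates all the others, so Lemma 1 no longer applies and the natural measure is the total size of a derivation. Our method gives no lower bound for that calculus.
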